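# Tracing the whole Pareto front with one run of a weighting subgradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct a schedule of weights for the weighting subgradient algorithm that depends only on the number $m$ of objectives. The schedule is read at the accumulated steplength, and the steps obey the usual divergent series and square summability rule. For every convex problem and every bounded run, the cluster points of the objective values form exactly the closure of the Pareto front. When the subgradient norms and the diameter of the feasible set are at most one, all parameters can be fixed in advance. One run then approximates the front within $\varepsilon$ in a number of iterations that is polynomial in $1/\varepsilon$ for fixed $m$ and independent of the dimension. On this class, the least number of points that a scheme with preassigned parameters must output is of exact order $\varepsilon^{-2(m-1)}$.

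**Keywords** Pareto front · Multiobjective optimization · Projected subgradient method · Weighting method · Complexity

## 1 Introduction

A multiobjective problem usually has a continuum of optimal values, called its Pareto front. The simplest way to explore it is to minimize weighted sums of the objectives. Even for convex problems, evenly spread weights need not give evenly spread values; see Das and Dennis [6]. In particular, a whole flat face of the front may correspond to a single weight vector, which is not known beforehand.

This last difficulty disappears under strong convexity, where the weights parametrize the Pareto set; see Hamada et al. [8]. For methods that exploit such a parametrization, see Bergou et al. [3] and Jiang et al. [9]. For warm-started interior-point methods, see Fliege [7]. The idea of collecting the front in a single run, by changing the weights periodically, is due to Jin et al. [10], who proposed it as a heuristic for evolutionary algorithms.

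Bento, Cruz Neto, Santos and Souza [2] introduced a weighting subgradient algorithm (WSA) whose weights are exogenous and may change at every iteration. They proved convergence to one Pareto optimal point, provided that the weights stay away from zero and some feasible point dominates all the iterates. We drop these assumptions and ask a different question. *Can one choice of weights, made without seeing the problem, lead WSA to the whole front and to nothing else?*

For two objectives the front is an arc, and a slow sweep cannot jump over a part of it. For three objectives, slowly varying dense weights may miss the entire interior of the front (Example 1). We show that the answer is nevertheless positive for every $m$, as long as the run is bounded (Theorem 2). The weights move in nested loops with widely separated periods. This makes the iterates nearly periodic at each scale, so that they fill out an approximately continuous surface, to which Brouwer's theorem applies. Neither smoothness nor uniqueness of weighted minimizers is needed. We know of no earlier guarantee of this kind.

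We also determine the cost of not seeing the problem. For normalized problems, $O(\varepsilon^{-(m-1)})$ well chosen points always approximate the front, by the grid argument of Papadimitriou and Yannakakis [12]. With preassigned parameters, the square of this number is necessary and sufficient (Theorem 3).

Section 2 collects the tools, and Sect. 3 defines the schedule. Section 4 analyzes it, Sect. 5 proves the sharp bound, and Sect. 6 states what remains open.

## 2 Preliminaries

Let $m\ge2$ and $d=m-1$. We consider the problem
$$\min_{x\in C}F(x),\qquad F=(F_1,\dots,F_m),\tag{1}$$
where $C\subset\mathbb R^n$ is nonempty, closed and convex, and each $F_i$ is convex on an open convex set containing $C$. The componentwise order is denoted by $\preceq$. The *Pareto front* $\mathcal F$ is the set of minimal elements of $F(C)$. We write $\|\cdot\|$ for the Euclidean norm, $P_C$ for the projection onto $C$, $\Delta$ for the unit simplex of $\mathbb R^m$, and $f_\lambda=\langle\lambda,F\rangle$.

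**Definition 1** Problem (1) has *size at most* $L\ge1$ if $\operatorname{diam}C\le L$ and all subgradients of the $F_i$ at points of $C$ have norm at most $L$. It is *normalized* if $L=1$. A set $X\subset C$ is an *$\varepsilon$-cover* if for each $z\in C$ some $x\in X$ satisfies $F_i(x)\le F_i(z)+\varepsilon$ for all $i$.

Every problem with compact $C$ has finite size. In all lemmas and propositions the size is at most $L$. The letter $c$ denotes positive constants that depend only on $m$ and $L$ and may change from line to line.

The gap
$$g(\lambda,x)=\max_{z\in C}\langle\lambda,F(x)-F(z)\rangle$$
is $L$-Lipschitz in $x\in C$, and $L^2$-Lipschitz in $\lambda\in\Delta$ for the norm $\|\cdot\|_1$.

**Lemma 1** *If $x\in C$, $\lambda\in\Delta$ and $\min_i\lambda_i\ge\sigma>0$, then $\operatorname{dist}(F(x),\mathcal F)\le g(\lambda,x)/\sigma$.*

*Proof* Let $z$ minimize $f_\lambda$ on $\{z\in C:F(z)\preceq F(x)\}$. Then $F(z)\in\mathcal F$ and $\sigma\|F(x)-F(z)\|_1\le g(\lambda,x)$. □

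Let $\varphi_\lambda$ equal $f_\lambda$ on $C$ and $+\infty$ elsewhere.

**Proposition 1** (See [4, Theorems 3.1 and 3.2]) *For $\lambda\in\Delta$ and $y(0)\in C$, the inclusion $-\dot y\in\partial\varphi_\lambda(y)$ has a unique Lipschitz solution on $[0,\infty)$. Its right derivative exists everywhere, is minus the least-norm element of $\partial\varphi_\lambda(y)$, and has nonincreasing norm. Moreover, $\frac{d}{dt}f_\lambda(y)=-\|\dot y\|^2$ almost everywhere.*

A *schedule* is a sequence $w_0,w_1,\dots$ in $\Delta$. We identify it with the function equal to $w_j$ on $[j,j+1)$. Its *trajectories* are the solutions of $-\dot y\in\partial\varphi_{w(t)}(y)$, obtained by applying Proposition 1 on successive intervals. They satisfy $\|\dot y\|\le L$ and, almost everywhere,
$$\langle\dot y,y-z\rangle\le f_{w(t)}(z)-f_{w(t)}(y)\qquad\text{for all }z\in C.\tag{2}$$

**Lemma 2** (i) *Trajectories $y,\tilde y$ of schedules $w,\tilde w$ satisfy, for $s\le t$,*
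$$\|y(t)-\tilde y(t)\|\le\|y(s)-\tilde y(s)\|+L\int_s^t\|w-\tilde w\|_1 .$$
(ii) *If $w\equiv\lambda$, then $g(\lambda,y(t))$ is nonincreasing and is at most $L^2/(2t)$.*

*Proof* Adding (2) for the two trajectories gives
$$\tfrac12\tfrac{d}{dt}\|y-\tilde y\|^2\le\langle w-\tilde w,F(\tilde y)-F(y)\rangle\le L\|w-\tilde w\|_1\|y-\tilde y\|,$$
which implies (i). For (ii), integrate (2) and use that $f_\lambda(y(t))$ is nonincreasing. □

We parametrize $\Delta$ by a cube. For $u\in[0,1]^d$, put
$$\pi_i(u)=\min\Big\{u_i,\Big(1-\sum_{j<i}u_j\Big)_+\Big\}\quad(i\le d),\qquad\pi_m(u)=\Big(1-\sum_{j\le d}u_j\Big)_+ .$$
Then $\pi(u)\in\Delta$, and $\pi(\lambda_1,\dots,\lambda_d)=\lambda$ for $\lambda\in\Delta$. Increasing $u_l$ by $\delta$ increases $\pi_l$ by at most $\delta$ and increases no other component. Hence $\|\pi(u)-\pi(u')\|_1\le2\|u-u'\|_1$.

The next lemma uses a fixed point in the space of weights, an idea that goes back to Negishi [11].

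**Lemma 3** *Let $G=\prod_{l=1}^d\{0,1/M_l,\dots,1\}$, with integers $M_l\ge1/\delta$. Suppose that $p:G\to C$ satisfies*

(a) *$\|p(u)-p(u')\|\le\delta$ whenever $u,u'$ differ by one grid step in one coordinate;*

(b) *$g(\pi(u),p(u))\le\delta$ for all $u\in G$.*

*Then $p(G)$ is a $c\delta$-cover.*

*Proof* Fix $z\in C$. Extend $V(u)=F(p(u))-F(z)$ from $G$ to $[0,1]^d$ by multilinear interpolation on each cell, and set $v(\lambda)=V(\lambda_1,\dots,\lambda_d)$. By Brouwer's theorem, some $\lambda\in\Delta$ satisfies $\lambda=P_\Delta(\lambda+v(\lambda))$. Thus $\langle v(\lambda),\mu-\lambda\rangle\le0$ for all $\mu\in\Delta$, that is,
$$\max_iv_i(\lambda)=\langle\lambda,v(\lambda)\rangle .$$
Let $u$ be a vertex of a cell containing $(\lambda_1,\dots,\lambda_d)$. Then $\|v(\lambda)-V(u)\|_\infty\le Ld\delta$ by (a), and $\|\lambda-\pi(u)\|_1\le2d\delta$. Therefore
$$\max_iV_i(u)\le\langle\lambda,V(u)\rangle+2Ld\delta\le g(\lambda,p(u))+2Ld\delta\le c\delta,$$
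where the last step uses (b). □

## 3 The algorithm

We use the iteration of [2] without its stopping tests, since we want more than one solution.

**WSA following a schedule $w$**

Take $\alpha_k>0$ and $\gamma_k\in(0,1)$ with
$$\sum_k\gamma_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty.\tag{3}$$

**Step 0:** Take any $x^0\in C$, and put $T_0=0$, $k=0$.

**Step 1:** Select any $s_i^k\in\partial F_i(x^k)$, and compute
$$\eta_k=\max\{1,\|s_1^k\|,\dots,\|s_m^k\|\},\quad t_k=\frac{\gamma_k\alpha_k}{\eta_k},\quad T_{k+1}=T_k+t_k,\quad\lambda^k=\frac1{t_k}\int_{T_k}^{T_{k+1}}w .$$

**Step 2:** Put
$$x^{k+1}=(1-\gamma_k)x^k+\gamma_kP_C\Big(x^k-\frac{\alpha_k}{\eta_k}\sum_i\lambda_i^ks_i^k\Big),$$
increase $k$ by one, and return to Step 1.

*Remark 1* The weights depend on the problem only through the factors $\eta_k$, which set the pace at which $w$ is read. If all subgradients have norm at most one, then $\eta_k=1$ and the sequence $\{\lambda^k\}$ is known in advance. Condition (3) plays no role in finite runs.

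Clearly $\|x^{k+1}-x^k\|\le\alpha_k$. We also use [2, Lemma 6], which holds for arbitrary weights in $\Delta$ and does not require $C$ to be bounded:
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+2t_k\big(f_{\lambda^k}(z)-f_{\lambda^k}(x^k)\big)+8\alpha_k^2\qquad(z\in C).\tag{4}$$

We now define the weights. For an integer $q\ge2$, let
$$R_0=1,\qquad M_l=q^9R_{l-1}^4,\qquad R_l=2M_lR_{l-1}\qquad(l=1,\dots,d).$$
With $\tau(s)=2\operatorname{dist}(s,\mathbb Z)$, put
$$w_j^q=\Big(1-\frac1q\Big)\pi\big(\tau(j/R_1),\dots,\tau(j/R_d)\big)+\frac1{mq}(1,\dots,1).\tag{5}$$
This schedule has period $R_d$. Its first $2R_d$ terms form the *$q$-th sweep*. The *universal schedule* is the concatenation of the sweeps for $q=2,3,\dots$.

Shifting $j$ by $R_{l-1}$ leaves the first $l-1$ arguments of $\pi$ unchanged and moves each of the others by at most $1/M_l$. Hence
$$\|w^q_{j+R_{l-1}}-w^q_j\|_1\le\frac{2m}{q^9R_{l-1}^4}\qquad(j\ge0,\ 1\le l\le d).\tag{6}$$

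The next lemma reduces the analysis to trajectories.

**Lemma 4** *Let WSA follow $w$, and let $y$ be the trajectory of $w$ with $y(T_j)=x^j$. Then, for $k\ge j$,*
$$\|x^k-y(T_k)\|^2\le(8+L^2)\sum_{i=j}^{k-1}\alpha_i^2 .$$

*Proof* Write $y^k=y(T_k)$. Integrate (2) over $[T_k,T_{k+1}]$ with $z=x^k$, and use $\|y(s)-y^{k+1}\|\le L(T_{k+1}-s)$. This gives
$$\|y^{k+1}-x^k\|^2\le\|y^k-x^k\|^2+2t_k\big(f_{\lambda^k}(x^k)-f_{\lambda^k}(y^{k+1})\big)+L^2t_k^2 .$$
Add (4) with $z=y^{k+1}$. The function values cancel, and $t_k\le\alpha_k$. Summing over $k$ proves the claim. □

## 4 Convergence analysis

We first show that two trajectories whose distance is almost constant must move almost in parallel. This is a quantitative form of strong nonexpansiveness in the sense of Bruck and Reich [5].

**Lemma 5** *Let $y,\tilde y$ be trajectories of the same constant schedule. Put $a=y-\tilde y$ and $E=\|a(0)\|^2-\|a(1)\|^2$. Then $E\ge0$ and $\|a(1)-a(0)\|\le cE^{1/4}$.*

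*Proof* Let $f$ be the weighted objective, and let $v,\tilde v$ be minus the right derivatives of $y,\tilde y$. The function $e=\langle v-\tilde v,a\rangle$ is nonnegative by monotonicity of the subdifferential, and $\int_0^1e=E/2$.

Fix $0<h\le1/2$ and $t\in[0,1-h]$. The subgradient inequalities at $y(t)$ and $\tilde y(t)$ give
$$f(\tilde y(t+h))\ge f(y(t))+\langle v(t),\tilde y(t+h)-y(t)\rangle,\qquad f(y(t))\ge f(\tilde y(t))+\langle\tilde v(t),a(t)\rangle .$$
Adding them and using Proposition 1, we obtain
$$\int_t^{t+h}\|\tilde v(s)\|^2ds\le\int_t^{t+h}\langle v(t),\tilde v(s)\rangle\,ds+e(t).$$
Since $\|\tilde v\|$ is nonincreasing, expanding the square yields
$$\int_t^{t+h}\|v(t)-\tilde v(s)\|^2ds\le h\big(\|v(t)\|^2-\|\tilde v(t+h)\|^2\big)+2e(t).$$
The same inequality holds with $v$ and $\tilde v$ interchanged. Add the two and integrate in $t$. Since $\int_0^{1-h}(\|v(t)\|^2-\|v(t+h)\|^2)\,dt\le L^2h$, and likewise for $\tilde v$, we get
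$$\int_0^{1-h}\!\!\int_t^{t+h}\|v(t)-\tilde v(s)\|^2\,ds\,dt\le2L^2h^2+2E.\tag{7}$$

Consider the measure $h^{-1}ds\,dt$ on this domain of integration. Each of its marginals has mass $1-h$ and density at most one on $[0,1]$. Hence the integral of $v(t)-\tilde v(s)$ against it differs from $\int_0^1(v-\tilde v)=a(0)-a(1)$ by at most $2Lh$. By (7) and the Cauchy–Schwarz inequality,
$$\|a(1)-a(0)\|\le2Lh+(2L^2h+2E/h)^{1/2}.$$
As $E\le L^2$, we may take $h=\sqrt E/(2L)$ when $E>0$. When $E=0$, let $h\to0$. □

Asymptotic periodicity of periodically forced subgradient flows is classical; see Baillon and Haraux [1]. We need an estimate that is uniform over all problems and tolerates a drift in the schedule.

**Lemma 6** *Let $q,R$ be positive integers and $K=q^8R^4$. Suppose that $\|w_{j+R}-w_j\|_1\le\beta:=2m/(qK)$ for all $j\ge0$. Then every trajectory satisfies*
$$\|y(J+R)-y(J)\|\le c/q\qquad\text{for all integers }J\ge K.$$

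*Proof* Put $a_j=y(j+R)-y(j)$. Starting from $y(j+R)$ and from $y(j)$, run the constant schedule $w_j$ for one unit of time, and let $\tilde a_{j+1}$ be the difference of the endpoints. By Lemma 2(i), $\|\tilde a_{j+1}-a_{j+1}\|\le L\beta$. For $E_j=\|a_j\|^2-\|\tilde a_{j+1}\|^2$, Lemma 5 therefore gives
$$0\le E_j\le\|a_j\|^2-\|a_{j+1}\|^2+2L^2\beta,\qquad\|a_{j+1}-a_j\|\le cE_j^{1/4}+L\beta .$$
In particular, $\sum_{j=J-K}^{J-1}E_j\le L^2+2L^2\beta K\le c$.

Split these $K$ indices into consecutive blocks of length $qR$. On some block, with first index $b$, the sum of the $E_j$ is at most $cqR/K$. By Hölder's inequality,
$$\sum_{j=b}^{b+qR-1}\|a_{j+1}-a_j\|\le cqRK^{-1/4}+L\beta qR\le c/q .$$
Thus the $q$ vectors $a_b,a_{b+R},\dots,a_{b+(q-1)R}$ all lie within $c/q$ of $a_b$. Their sum is $y(b+qR)-y(b)$, which has norm at most $L$. It follows that $\|a_b\|\le c/q$.

Finally, Lemma 2(i), applied to $y$ and $y(\cdot+R)$, gives $\|a_J\|\le\|a_b\|+L\beta K\le c/q$. □

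**Proposition 2** *Every trajectory $y$ of $w^q$ has the following properties:*

(i) *$g(w^q(t),y(t))\le cq^{-2}$ for $t\ge q^2$;*

(ii) *$g(w^q_0,y(t))\le g(w^q_0,y(0))+cq^{-2}$ for $0\le t\le q^2$;*

(iii) *the points $y(J)$, for integers $R_d\le J<2R_d$, form a $(c/q)$-cover.*

*Proof* By (6) with $l=1$, the weights vary by at most $cq^{-7}$ on an interval of length $q^2$. Freeze them at any value taken on that interval, keeping the initial point. By Lemma 2(i), this changes the trajectory on the interval by at most $cq^{-5}$. Lemma 2(ii), applied on $[t-q^2,t]$ and on $[0,q^2]$, now gives (i) and (ii).

To prove (iii), let $G$ be the grid of Lemma 3 with the numbers $M_l$ of Sect. 3. For $u=(j_1/M_1,\dots,j_d/M_d)\in G$, put
$$J(u)=R_d+\sum_{l=1}^dj_lR_{l-1},\qquad p(u)=y(J(u)).$$
For each $r$ we have $\sum_{l\le r}j_lR_{l-1}\le\frac12\sum_{1\le l\le r}R_l<R_r$. Consequently $R_d\le J(u)<2R_d$, and
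$$\frac{J(u)}{R_l}\equiv\frac{u_l}2+\theta_l\pmod 1,\qquad0\le\theta_l<\frac1{2M_l}.$$
Hence $|\tau(J(u)/R_l)-u_l|\le1/M_l$, and so $\|w^q_{J(u)}-\pi(u)\|_1\le c/q$. By (i), $g(\pi(u),p(u))\le c/q$.

If $u,u'$ are neighbors in coordinate $l$, then $|J(u)-J(u')|=R_{l-1}$. By (6) and the inequality $q^8R_{l-1}^4\le R_d$, Lemma 6 applies with $R=R_{l-1}$. It gives $\|p(u)-p(u')\|\le c/q$. Lemma 3 completes the proof. □

**Theorem 1** *Let $q\ge2$, $t=1/(q^2R_d)$ and $N=2q^2R_d^2$. Apply WSA to a normalized problem, with $\gamma_k=1/2$, $\alpha_k=2t$ and $\lambda^k=w^q_{\lfloor kt\rfloor}$. For every starting point and every choice of subgradients, the set $\{x^k:N/2\le k\le N\}$ is a $(c/q)$-cover, and each of its points satisfies $\operatorname{dist}(F(x^k),\mathcal F)\le c/q$. The constant $c$ depends only on $m$.*

*Proof* Here $T_k=kt$, and every integer is a multiple of $t$, so the run follows $w^q$. Since $\sum_{k<N}\alpha_k^2=8/q^2$, Lemma 4 gives $\|x^k-y(kt)\|\le c/q$ for $k\le N$, where $y(0)=x^0$. The first assertion follows from Proposition 2(iii). The second follows from Proposition 2(i) and Lemma 1 with $\sigma=1/(mq)$. □

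Since $R_d=(2q^9)^{(5^d-1)/4}$, the number of iterations that gives accuracy $\varepsilon$ is polynomial in $1/\varepsilon$ for fixed $m$, and does not depend on $n$.

In our main result, $C$ need not be bounded.

**Theorem 2** *Apply WSA to problem (1), with steps satisfying (3), following the universal schedule. If $\{x^k\}$ is bounded, then the set of cluster points of $\{F(x^k)\}$ is the closure of $\mathcal F$.*

*Proof* Suppose first that $C$ is compact, so that the size is at most some $L$. Then $T_k\to\infty$ and $t_k\to0$.

Let $y$ be a trajectory of the universal schedule, started at any time, and let $q$ be large. At the end of the $q$-th sweep, Proposition 2(i) and periodicity give $g(w_0^q,y)\le cq^{-2}$. Since $\|w_0^{q+1}-w_0^q\|_1\le2q^{-2}$, the next sweep begins with $g(w_0^{q+1},y)\le cq^{-2}$. By Proposition 2(i), (ii) and Lemma 1, $\operatorname{dist}(F(y(t)),\mathcal F)\le c/q$ throughout that sweep. Together with Proposition 2(iii), this shows that
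$$\lim_{t\to\infty}\operatorname{dist}(F(y(t)),\mathcal F)=0,\qquad\liminf_{t\to\infty}\max_i\big(F_i(y(t))-F_i(z)\big)\le0\quad(z\in C).\tag{8}$$

Given $\delta>0$, Lemma 4 and (3) provide an index $j$ and a trajectory with $\|x^k-y(T_k)\|\le\delta$ for all $k\ge j$. Since $y$ is Lipschitz, $t_k\to0$ and $\delta$ is arbitrary, (8) also holds with $x^k$ in place of $y(t)$.

Let $\Omega$ be the set of cluster points of $\{F(x^k)\}$. It is a closed subset of $F(C)$. The first relation in (8) gives $\Omega\subset\overline{\mathcal F}$. If $F(z)\in\mathcal F$, the second gives $\omega\in\Omega$ with $\omega\preceq F(z)$, and minimality forces $\omega=F(z)$. Hence $\Omega=\overline{\mathcal F}$.

Now let $C$ be arbitrary. Choose a closed ball $B_0$ containing all the iterates and all the projected points computed in Step 2. For every closed ball $B\supset B_0$, the same sequence is a run of WSA on $C\cap B$. So $\Omega$ is the closure of the front of $F$ on $C\cap B$.

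Any $z\in C$ belongs to such a ball. Therefore $F(z)\succeq\omega$ for some $\omega\in\Omega\subset F(C\cap B_0)$. It follows that $F(C)$ and $F(C\cap B_0)$ have the same minimal elements, and again $\Omega=\overline{\mathcal F}$. □

*Remark 2* The run is bounded whenever each $F_i$ has bounded sublevel sets on $C$. Indeed, choose $\rho$ such that $F(x)\succeq F(x^0)$ for all $x\in C$ with $\|x-x^0\|\ge\rho$. Use (4) with $z=x^0$ at such iterates, and $\|x^{k+1}-x^k\|\le\alpha_k$ at the others. This gives $\|x^k-x^0\|^2\le(\rho+\sup_j\alpha_j)^2+8\sum_j\alpha_j^2$.

The conclusion of Theorem 2 does not follow from density and slow variation of the weights.

*Example 1* Let $m=3$, $C=\Delta$ and $F(x)=x$, so that $\mathcal F=\Delta$. Writing $r(\lambda)=\max_i\lambda_i-\min_i\lambda_i$, we have
$$g(\lambda,x)=\sum_i\big(\lambda_i-\min_j\lambda_j\big)x_i\ge r(\lambda)\min_ix_i .$$
Take an infinite polygonal path in $\Delta$ that avoids the barycenter and has every tail dense. On each of its segments, $r$ has a positive minimum. Freezing the weights as in Proposition 2(i), we see that a sufficiently slow schedule along this path makes $g(w(t),y(t))/r(w(t))\to0$ for every trajectory. By Lemma 4, $\min_ix_i^k\to0$. Thus the run accumulates only on the boundary of the triangle.

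## 5 Complexity results

We now determine how many points are needed when all parameters are fixed beforehand.

**Definition 2** A *preassigned scheme* is a finite list of instructions that generates points from a given $x^0\in C$. Each new point is either

(a) $P_C(x-\alpha\sum_i\lambda_is_i)$, where $x$ is an earlier point, $s_i\in\partial F_i(x)$, $\alpha\ge0$ and $\lambda\in\Delta$; or

(b) a convex combination of earlier points.

The list specifies the earlier points used, all coefficients, and which points are *outputs*. We denote by $N_m(\varepsilon)$ the least number of outputs of a scheme whose outputs form an $\varepsilon$-cover for every normalized problem, every $x^0\in C$ and every choice of subgradients.

On a normalized problem, an iteration of WSA is an instruction (a) followed by an instruction (b). The definition also allows restarts, warm starts, averaging and interpolation. It places no limit on the number of intermediate points.

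For comparison, each normalized problem has an $\varepsilon$-cover with $O(\varepsilon^{-d})$ points. To obtain one, cover the range of $(F_1,\dots,F_d)$ by closed cubes of side $\varepsilon$, and minimize $F_m$ over each nonempty preimage, as in [12].

**Theorem 3** *There is a constant $c$, depending only on $m$, such that*
$$c^{-1}\varepsilon^{-2(m-1)}\le N_m(\varepsilon)\le c\,\varepsilon^{-2(m-1)}\qquad\text{for }0<\varepsilon\le\frac1{100m}.$$
*The upper bound is attained by*

(i) *the last iterates of constant-weight runs of WSA from $x^0$, each of length $O(\varepsilon^{-4})$; and also by*

(ii) *iterates with preassigned indices in a single finite run of WSA.*

*The lower bound already holds for multiobjective linear programs in dimension $m$.*

*Proof* **Upper bound (i).** Let $G$ be the grid of Lemma 3 with all $M_l=q^2$. Let $p(u)$ be the point reached at time $q$, from $x^0$, under the constant schedule $\pi(u)$. By Lemma 2, the hypotheses of Lemma 3 hold with $\delta=2/q$. So $p(G)$ is a $(c/q)$-cover.

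By Lemma 4, $q^4$ iterations with $\gamma_k=1/2$ and $\alpha_k=2q^{-3}$ end within $c/q$ of $p(u)$. There are $N=(q^2+1)^d$ runs, and it suffices to take $q=\lceil c/\varepsilon\rceil$.

**Upper bound (ii).** We use Lemma 6 to imitate restarts. Enumerate $G$ as $u_1,\dots,u_N$, and let $W_r$ be the finite schedule consisting of $q$ copies of $\pi(u_r)$. Starting from the empty schedule $A_0$, define by concatenation
$$A_r=(A_{r-1}W_r)^{K_r}A_{r-1}.$$
We claim that the integers $K_r$, and one marked occurrence of each of $W_1,\dots,W_r$ in $A_r$, can be chosen with the following property. For every normalized problem and every trajectory, the state at the start of each marked occurrence is within $r/(qN)$ of the state at the end of $A_r$.

Assume this for $r-1$. In the last copy of $A_{r-1}W_r$, keep the marks of $A_{r-1}$ and mark $W_r$. The schedule $A_r$ is an initial part of a periodic schedule, and the marked $W_r$ starts exactly one period before the end of $A_r$. Apply Lemma 6 with a sufficiently large integer in place of $q$. If $K_r$ is large enough, independently of the problem, the states at these two times are within $1/(qN)$ of each other. The marked $W_r$ starts where the marked copy of $A_{r-1}$ ends, so the triangle inequality proves the claim.

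Now define $p$ as in (i), with the final state of $A_N$ as the common starting point. By Lemma 2(i), the state at the end of the marked $W_r$ is within $1/q$ of $p(u_r)$. These $N$ states therefore form a $(c/q)$-cover. Let $T$ be the length of $A_N$. By Lemma 4, WSA following $A_N$ with $\gamma_k=1/2$ and $\alpha_k=2/(q^2T)$ reproduces them within $c/q$, at indices known in advance.

**Lower bound.** Let $H=\{a\in\mathbb R^m:\sum_ia_i=0\}$. In the $m$-dimensional space $H\times\mathbb R$, consider the truncated pyramid
$$Q=\{(a,h):0\le h\le1,\ \|a\|_\infty\le2-h\}.$$
Put $\kappa=5\sqrt m$, $\varepsilon'=\kappa^2\varepsilon$ and $b=4\varepsilon'\le1$. For $\mu$ in $\Delta'=\{\mu\in\Delta:\min_i\mu_i\ge1/(2m)\}$, define
$$\Phi_i^\mu(a,h)=a_i-\langle\mu,a\rangle-bh .$$
The gradient of $\langle\lambda,\Phi^\mu\rangle$ in $H\times\mathbb R$ is $(\lambda-\mu,-b)$.

The problem with $C=Q/\kappa$ and $F(x)=\kappa^{-2}\Phi^\mu(\kappa x)$ is normalized. Multiplying all points by $\kappa$ turns a run of a scheme on it into a run of the same scheme on $(\Phi^\mu,Q)$. So consider a scheme that, started at $(0,0)$, outputs an $\varepsilon'$-cover of $(\Phi^\mu,Q)$ for every $\mu\in\Delta'$. Call an output index *high for $\mu$* if the corresponding point in problem $\mu$ has $h\ge3/4$.

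We first show that each $\mu$ has at least $c^{-1}\varepsilon^{-d}$ high indices. Let $\bar a\in H$ with $\|\bar a\|_\infty\le1$. Since $(\bar a,1)\in Q$, some output $(a,h)$ satisfies
$$r_i+b(1-h)\le\varepsilon'\quad\text{for all }i,\qquad\text{where }r_i=a_i-\bar a_i-\langle\mu,a-\bar a\rangle .$$
As $\langle\mu,r\rangle=0$, averaging with the weights $\mu_i$ gives $h\ge3/4$. Also $r_i\le\varepsilon'$ for all $i$, and hence $r_i\ge-\varepsilon'/\mu_i\ge-2m\varepsilon'$. The vector $a-\bar a$ is the orthogonal projection of $r$ onto $H$, so $\|a-\bar a\|\le2m^{3/2}\varepsilon'$. Comparing $d$-dimensional volumes in $H$ proves the assertion.

Next, put $\theta=1/(32\sqrt m)$. We show that no index is high for both $\mu$ and $\mu'$ when $\|\mu-\mu'\|\ge2b/\theta$. Let $\nu=(\mu'-\mu)/\|\mu'-\mu\|$. For points $(a,h)$ and $(a',h')$ generated by the same instruction in the two problems, set
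$$\Psi=h+h'+\theta\langle\nu,a-a'\rangle .$$
The last term has absolute value at most $1/8$ on $Q\times Q$. We prove by induction along the list that $\Psi\le9/8$.

This holds at the starting points, and convex combinations preserve it. In an instruction (a), the gradient steps change $\Psi$ by
$$\alpha\big(2b-\theta\|\mu-\mu'\|\big)\le0 .$$
It remains to examine the projections. If either projected point has height zero, then $\Psi\le1+1/8$ directly. Otherwise, each projection subtracts a nonnegative combination of the outer normals $(0,1)$ and $(\pm P_He_i,1)$, where the $e_i$ are the coordinate vectors. Each of these normals has last component one and first component of norm at most one. Subtracting it therefore decreases both $h+\theta\langle\nu,a\rangle$ and $h-\theta\langle\nu,a\rangle$. So $\Psi$ does not increase, and the induction is complete.

It follows that $h+h'\le5/4$, so the two points cannot both be high.

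Finally, $\Delta'$ contains at least $c^{-1}\varepsilon^{-d}$ points at mutual distances at least $2b/\theta$. Their sets of high indices are disjoint, and each has at least $c^{-1}\varepsilon^{-d}$ elements. This proves the lower bound. □

*Remark 3* Randomizing the list of instructions does not change the order. Suppose that a random scheme with at most $N$ outputs succeeds on each problem with probability at least $1/2$. Then some realization succeeds for at least half of the separated vectors $\mu$ above, and the same count gives $N\ge c^{-1}\varepsilon^{-2d}$.

## 6 Conclusion

One explicit schedule makes the objective values of every bounded run of WSA, on every convex problem, accumulate exactly on the closure of the Pareto front. On normalized problems, fixing all parameters in advance raises the number of points needed for an $\varepsilon$-cover from $O(\varepsilon^{-(m-1)})$ to the exact order $\varepsilon^{-2(m-1)}$.

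The sharp bound concerns outputs. We have not determined the least number of *iterations* of a single run with preassigned parameters. It is at least of order $\varepsilon^{-2(m-1)}$ by Theorem 3, and polynomial in $1/\varepsilon$ by Theorem 1. However, the degree in Theorem 1 grows exponentially with $m$, so the schedule is not meant for practical use as it stands. Whether a degree linear in $m$ is possible remains open.
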